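# Disordered Mechanical Networks Conditioned on Stability: the Low-Frequency Plateau on Dense Graphs and Hard-Edge Universality on Expanders of Fixed Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feinberg and Riser proposed that the density of vibration modes of a highly connected system universally tends to a non-zero constant at zero frequency. They left the finer spectral statistics open. We study both questions for a stiffness matrix supported on a prescribed graph, with independent exponential diagonal entries and symmetric couplings, conditioned to be positive definite. The mass matrix is arbitrary, apart from two-sided bounds on its spectrum.

For flat or sufficiently broad Gaussian couplings, we prove that the plateau exists whenever the minimal degree is proportional to the number of vertices. Under a robust connectivity condition we find its exact height. It is proportional to the square root of the edge density, and it vanishes for lattices whose interaction range diverges but is small compared with their size.

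Our main result needs no high connectivity. On any sequence of regular graphs of fixed degree whose normalized second eigenvalue stays below a constant smaller than 1/3, and for any sufficiently broad, uniformly log-concave coupling law, the lowest modes are extended. Their frequencies have exactly the limit law of the fully connected Wishart model, including its scale.

## I. INTRODUCTION

### A. Small Oscillations of a Network

The normal modes of a system with mass matrix $M$ and stiffness matrix $K$ solve
$$KA=\lambda MA. \tag{1}$$
Equivalently, they are eigenvectors of the quasi-hermitian matrix $M^{-1}K$. We denote the eigenvalues by $\lambda_1\le\dots\le\lambda_N$ and the amplitude vectors, of Euclidean norm one, by $A_k$.

Feinberg and Riser [1,2] took $K$ to be a Wishart matrix, as the least biased way to impose stability. They found that the density of frequencies has a plateau at zero, so that the spectral dimension is one. They observed the same in multi-segmented pendula, and suggested that it is common to all highly connected systems.

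A Wishart matrix couples every pair of coordinates and is rotation invariant. To test universality one must be able to vary the connectivity, and then both rotation invariance and the known eigenvalue density are lost.

### B. Stable Random Networks

Let $G$ be a graph on a set $V$ of $N$ vertices, with average degree $d$. Write $\partial i$ for the set of neighbors of $i$. Let $u$ be an even convex function. We draw a real symmetric $K$, whose off-diagonal entries vanish outside the edges of $G$, from
$$P(dK)=\frac1{\mathcal Z}\,\mathbf 1\{K>0\}\,\exp\Big(-\operatorname{Tr}K-\sum_{\text{edges }ij}u(K_{ij})\Big)\,dK. \tag{2}$$
The entries are thus independent, except for the condition of stability.

For $u=0$, (2) is the maximum-entropy law on stable matrices at given $\mathbb E\operatorname{Tr}K=N(1+d/2)$. If moreover $G$ is complete, then $K=C^TC$ with $C$ a Gaussian $(N+1)\times N$ matrix. To match the units of [1], we take $2\sigma_K^2K/d$ as the physical stiffness, so that $\omega_k^2=2\sigma_K^2\lambda_k/d$.

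Throughout, $M$ is a deterministic real symmetric matrix, possibly full, with $m_-\le M\le m_+$ for fixed positive $m_\pm$, and $N^{-1}\operatorname{Tr}M\to\bar m$. A random $M$ independent of $K$ is covered by conditioning.

Call $G$ *$\delta$-connected* if all degrees are at least $\delta d$ and the following holds: for every set $B\ne V$ containing some $\partial i$, there is a vertex outside $B$ with at least $\delta d$ neighbors in $B$. Two examples:

- Graphs in which every cut $(B,B^c)$ has at least $h|B||B^c|$ edges, with $\delta=h^2$.
- Tori $\mathbb Z_L^D$ in which sites within sup-distance $W<L/2$ are joined, with $\delta=3^{-D}$ (grow a box one face at a time).

**Theorem 1 (the plateau).** *Fix $\delta>0$. Suppose that $d\to\infty$, that $d/N\to p\in[0,1]$, and that all degrees are at least $\delta d$. Let $u(x)=\epsilon x^2$ with $0\le\epsilon\le1/(\delta d)$. Let $\omega=\omega(N)\to0$ with $\omega d/\log d\to\infty$, and put $\tilde\rho_N=\#\{k:\omega_k\le\omega\}/(N\omega)$.*

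*(i) If $p>0$, there are constants $c,C>0$ such that $c\le\tilde\rho_N\le C$ with probability tending to one.*

*(ii) If the graphs are $\delta$-connected, then in probability*
$$\tilde\rho_N\longrightarrow\frac{2}{\pi}\,\frac{\sqrt{p\,\bar m}}{\sigma_K}. \tag{3}$$

For $p=1$ and $\bar m=\sigma_M^2+m_0$, (3) agrees with the cubic equation of [1]. For tori with $1\ll W\ll L$ the limit is zero, so a large degree alone does not produce a plateau.

To describe individual modes, consider an $r\times r$ positive matrix with density proportional to $e^{-\operatorname{Tr}}$. As $r\to\infty$, its smallest eigenvalues, multiplied by $r$, converge jointly in law to a sequence $0<\xi_1<\xi_2<\cdots$ [3, Theorem 1 with $\beta=a=1$]. This is the real hard-edge (Bessel) process.

For a regular graph, let $P$ be the adjacency matrix divided by $d$. Let $\gamma(G)$ be the positive part of the second largest eigenvalue of $P$, counted with multiplicity.

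**Theorem 2 (the lowest modes).** *Let $G_N$ be regular graphs with $N\to\infty$. Assume one of the following.*

*(a) The degree $d$ and the function $u\in C^2$ are fixed, $0<2\epsilon_0\le u''\le2\epsilon$, and $\limsup\gamma(G_N)+\epsilon/2<1/3$.*

*(b) $\gamma(G_N)\to0$, and $u(x)=\epsilon_Nx^2$ with $0\le\epsilon_N\to0$.*

*Then for every fixed $k$,*
$$(\operatorname{Tr}M)\,(\lambda_1,\dots,\lambda_k)\ \Longrightarrow\ (\xi_1,\dots,\xi_k). \tag{4}$$
*Moreover, for some $\alpha>0$ the variables $N^{-1}\sum_i\big(NA_k(i)^2\big)^{1+\alpha}$ are tight. In particular, sets of $o(N)$ vertices carry a vanishing fraction of the mode.*

Case (a) covers every sequence of Ramanujan graphs of degree $d\ge35$, for small enough $\epsilon$. The graphs are deterministic, may be bipartite, and need not be locally tree-like. The matrix has only $O(N)$ random entries.

### C. Plan of the rest of this paper

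Section II places the ensemble in context and derives its basic identities. Section III proves Theorem 1. Section IV shows that the lowest modes are extended. Section V proves (4).

## II. RANDOM MATRIX THEORY FOR STABLE NETWORKS

For $u=0$, the law (2) is a $G$-Wishart distribution of Bayesian statistics [4]. On a non-chordal graph even its normalization is hard to compute [5]. Limiting densities for Wishart-type matrices on some special graphs were found in [6]. For the GOE, Dean and Majumdar [7] showed that conditioning on positivity creates an inverse square-root edge.

Hard-edge universality is known for singular values of unconditioned matrices with independent entries [8], including sparse ones whose degree is a power of $N$ [9]. At fixed degree, soft-edge universality is known when the graph itself is uniformly random [10]. These results do not apply to (2).

Several ideas used below come from elsewhere:

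- Splitting $K^{-1}$ into a regular part and a condensate is modeled on the rank-one decomposition of Sabot and Zeng [11].
- Lemma 4 is a variant of the converse to the Matsumoto–Yor property [12].
- The information argument in Section V D is a pinning lemma with a Gaussian channel [13].
- Lemma 5 adapts to log-concave laws the use of gauge symmetry to prove disorder chaos [14].
- Recovering a spectrum from sampled submatrices follows [15].

### A. Elementary Properties

Let $X=K^{-1}$. It is the covariance of the thermal displacements $\Phi\sim\mathcal N(0,X)$. For $\mu:V\to[0,\infty]$, put $X^\mu=(K+\operatorname{diag}\mu)^{-1}$. An infinite value clamps the vertex, whose row and column of $X^\mu$ are then zero.

Once a vertex $i$ is singled out, $K'$ denotes $K$ with $i$ deleted, and a prime on $X$ means that $i$ is clamped. We use the following facts.

**(P1)** The law of $K$ is invariant under conjugation by diagonal sign matrices.

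**(P2)** The Schur complement $S_i=1/X_{ii}$ is a standard exponential variable, independent of all entries other than $K_{ii}$. The vector $w^i=Xe_i/X_{ii}$ does not depend on $K_{ii}$, and $X=X'+w^i(w^i)^T/S_i$.

**(P3)** For diagonal $M$, $\mathbb P(\lambda_1>t)=e^{-t\operatorname{Tr}M}$. This follows by translating $K$ by $tM$.

**(P4)** $K_{ii}$ is stochastically smaller than a Gamma variable of shape $1+|\partial i|/2$. Indeed, fix $K'$ and the ratios $K_{ij}/\sqrt{K_{ii}}$. The density of $K_{ii}$ is then the Gamma density times a non-increasing function.

We also use (P1) in the following form. Let $O$ be a deterministic symmetric matrix with zero diagonal. Let $R\ge0$ be a function of $K$ that transforms like $K$ under sign changes. Averaging over signs gives
$$\mathbb E\operatorname{Tr}(OR)^2=\mathbb E\sum_{i,j}O_{ij}^2(R_{ii}R_{jj}+R_{ij}^2)\le2\|O\|^2\,\mathbb E\sum_iR_{ii}^2. \tag{5}$$

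### B. Removing One Vertex

In this subsection $u(x)=\epsilon x^2$. Let $b$ be the off-diagonal part of column $i$, so that $K_{ii}=S_i+b^TX'b$. Given $K'$, the vector $b$ is a centered Gaussian independent of $S_i$. Its covariance is $Q/2$, where $Q=(X'_{\partial i\,\partial i}+\epsilon)^{-1}$, padded with zeros.

We have $w^i=e_i-X'b$, and the Woodbury identity gives
$$X'QX'=X'-X^{[i]}. \tag{6}$$
Here $X^{[i]}=X^\mu$ with $\mu=\infty$ at $i$, $\mu=1/\epsilon$ on $\partial i$, and $\mu=0$ elsewhere. In particular, $X^{[i]}_{jj}\le\epsilon$ for $j\in\partial i$.

For deterministic $\mu$ with $\mu_i<\infty$, Schur's formula yields
$$\frac1{X^\mu_{ii}}=\mu_i+S_i+\frac12\sum_a\tau_ag_a^2,\qquad \nu_i(\mu):=\sum_a\tau_a=\operatorname{Tr}Q(X'-X'^\mu). \tag{7}$$
The $\tau_a\in[0,1]$ are functions of $K'$, and at most $|\operatorname{supp}\mu|$ of them are non-zero. The $g_a$ are independent standard Gaussians.

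We use Bernstein's inequality in this form. Given $K'$, if $h\ge\nu_i$ and $0<\eta<1$, then $S_i+\frac12\sum\tau_ag_a^2$ lies within $\eta h$ of $\nu_i/2$, except with probability $Ce^{-c\eta^2h}$.

For finite $\mu$, put $n(\mu)=\sum_j\mu_jX^\mu_{jj}$. Then
$$n(\mu)-1-\sum_j\mu_jX^{[i]}_{jj}\ \le\ \nu_i(\mu)\ \le\ n(\mu). \tag{8}$$
To see this, let $f(x)=x/(1+x)$, $T=X'^{1/2}\mu X'^{1/2}$ and $\Pi=X'^{1/2}QX'^{1/2}$. Then $0\le\Pi\le1$ and $\nu_i=\operatorname{Tr}\Pi f(T)$. Since $X-X'$ is positive of rank one, interlacing gives $0\le n(\mu)-\operatorname{Tr}f(T)\le1$. Finally,
$$\operatorname{Tr}(1-\Pi)f(T)\le\operatorname{Tr}(1-\Pi)T=\sum_j\mu_jX_{jj}^{[i]}$$
by (6).

## III. THE DENSITY OF MODES AT LOW FREQUENCY

We work under the assumptions of Theorem 1. If the error terms in (8) are negligible, then $X^\mu_{ii}\approx2/n(\mu)$ at every vertex, whatever the graph. We first bound those terms.

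### A. Propagation of Stiffness

**Lemma 1.** *Let $\mu$ be deterministic. Let $F\subset\partial j$ have $q$ elements, with $\epsilon\le1/q$. Then*
$$\mathbb P\Big(\max_{l\in F}X^\mu_{ll}\le\frac1{4q},\ \ X^\mu_{jj}>\frac{16}q\Big)\le Ce^{-cq}.$$

*Proof.* We may assume $\mu_j<\infty$. Primes refer to the vertex $j$.

Each diagonal entry of $(X'_{FF})^{-1}$ has the form $1/X^{\mu'}_{ll}$, where $\mu'$ clamps $q$ vertices. By (7), $\operatorname{Tr}(X'_{FF})^{-1}\le q^2$, except with probability $Ce^{-cq}$.

Suppose that this bound holds and that $X^\mu_{ll}\le1/(4q)$ on $F$. We have $Q\ge(X'_{FF}+1/q)^{-1}$ and $X'^\mu\le X^\mu$. Jensen's inequality then gives
$$\nu_j(\mu)\ge\operatorname{Tr}\big(1+(X'_{FF})^{-1}/q\big)^{-1}-q\operatorname{Tr}X^\mu_{FF}\ge\frac q2-\frac q4 .$$
The event $\{\nu_j\ge q/4\}$ depends only on $K'$. On it, (7) gives $1/X^\mu_{jj}\ge q/16$, except with probability $Ce^{-cq}$. ∎

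Suppose that $G$ is $\delta$-connected, and fix $L\ge1$. For each $i$ there is a deterministic set $B_i\not\ni i$ of size $\min(N-1,\lceil Ld\rceil)$ such that
$$\sum_{j\in B_i}X^{[i]}_{jj}\le C_L,\quad\text{except with probability }C_Le^{-c_Ld}. \tag{9}$$

Indeed, list the vertices outside $\partial i$ so that each has at least $\delta d$ neighbors among $\partial i$ and its predecessors. Cut the list into groups of size $\lfloor\delta d/2\rfloor$. Each vertex then has at least $\delta d/2$ neighbors in $\partial i$ and the earlier groups.

On $\partial i$ we have $X^{[i]}_{jj}\le a_0/d$, with $a_0=1/\delta$. Suppose the bound $a_k/d$ holds through group $k$. Lemma 1, with $q=\lfloor d/(4a_k)\rfloor$, gives the bound with $a_{k+1}=128a_k$ on the next group. Only a bounded number of groups is needed, which proves (9).

Without $\delta$-connectivity, (9) still holds for any $B_i\subset\partial i$ of size $\lceil\delta d\rceil$.

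### B. Derivation of the Plateau

**Lemma 2.** *Let $h=(2\sum_j\mu_j)^{1/2}$. If $h\to\infty$ and $\max_j\mu_j=o(h)$, then for each fixed $\eta\in(0,1)$ we have $\mathbb P(n(\mu)\le(1-\eta)h)\le Ce^{-ch}$.*

*Proof.* Call $i$ bad if $\nu_i(\mu)\le h$ and $1/X^\mu_{ii}>(1+\eta/2)h/2$. By (7), this has probability at most $Ce^{-ch}$. Let $\beta$ be the fraction of the weight $\sum\mu_j$ carried by bad vertices.

If $n(\mu)\le(1-\eta)h$, then all $\nu_i\le h$ by (8). Summing $\mu_iX^\mu_{ii}$ over the vertices that are not bad gives $n(\mu)\ge(1-\beta)h/(1+\eta/2)$. Hence $\beta\ge\eta/2$, and Markov's inequality finishes the proof. ∎

*Proof of Theorem 1.* First let $M=\operatorname{diag}(m_j)$. Put $s=d\omega^2/(2\sigma_K^2)$ and $\mu_j=sm_j$. Then $s=o(d)$, $\sqrt{sd}/\log d\to\infty$, and
$$n_s:=n(\mu)=\sum_k\frac{s}{\lambda_k+s}.$$

Let $h_i=(2s\sum_{j\in B_i}m_j)^{1/2}$, which is of order $\sqrt{sd}$. Since $\nu_i$ is monotone in $\mu$, we may bound it below by applying (8), (9) and Lemma 2 to $\mu\mathbf 1_{B_i}$. The error in (8) is $1+O(s)=o(h_i)$. By (7), for each fixed $\eta>0$,
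$$X^\mu_{ii}\le(1+\eta)\frac2{h_i},\quad\text{except with probability }Ce^{-c\sqrt{sd}}. \tag{10}$$
The exceptional probability is smaller than every power of $1/d$. Moreover, $\mu_iX^\mu_{ii}\le1$ always.

Write $\mathcal N(s)=\#\{k:\lambda_k\le s\}$ and $h=(2s\operatorname{Tr}M)^{1/2}$. Note that $\mathcal N(s)\le2n_s$ and $h/(N\omega)\to\sqrt{p\bar m}/\sigma_K$.

*Part (i).* A union bound in (10) gives $n_s\le Ch$ with probability tending to one. This is the upper bound. For fixed $t>0$ we have $n_{ts}\le\mathcal N(s)+2tn_s$, while Lemma 2 gives $n_{ts}\ge\sqrt t\,h/2$. Choosing $t$ small gives the lower bound.

*Part (ii), $p=0$.* By (10), $\limsup\mathbb E\,n_s/(N\omega)\le C/\sqrt L$, with $C$ independent of $L$. Let $L\to\infty$.

*Part (ii), $p>0$.* Now we can take $B_i=V\setminus\{i\}$. Apply (10) and Lemma 2 with $ts$ in place of $s$. For every $t>0$ we obtain, in probability,
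$$\frac1h\sum_k\frac1{\lambda_k/s+t}\longrightarrow\frac1{\sqrt t}=\int_0^\infty\frac{dx}{\pi\sqrt x\,(x+t)}.$$
The continuity theorem for Stieltjes transforms gives $\mathcal N(s)/h\to2/\pi$, which is (3).

*Full mass matrices.* Write $M=M_0+O$, with $M_0$ the diagonal part. Put $R=(K+sM_0)^{-1}$ and $T=sR^{1/2}OR^{1/2}$. By (5) and (10),
$$\mathbb E\operatorname{Tr}T^2=O(Ns/d)=o(N\omega).$$
On a subspace of codimension at most $\eta^{-2}\operatorname{Tr}T^2$, the form $sO$ is bounded in absolute value by $\eta(K+sM_0)$. By the min-max principle, up to an error $\eta^{-2}\operatorname{Tr}T^2$, the count for $M$ at $s$ lies between the counts for $M_0$ at $s\frac{1-\eta}{1+\eta}$ and $s\frac{1+\eta}{1-\eta}$. Let $N\to\infty$ and then $\eta\to0$. ∎

## IV. EIGENVECTORS OF THE LOWEST MODES

From now on $G$ is regular. For every positive semidefinite $T$,
$$\frac1N\sum_{i,j}P_{ij}T_{ij}\le\frac1{N^2}\sum_{i,j}T_{ij}+\frac{\gamma(G)}N\operatorname{Tr}T. \tag{11}$$
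We apply this to the squares of the thermal correlations $\chi_{ij}=X_{ij}/\sqrt{X_{ii}X_{jj}}$. They form a positive semidefinite matrix, by Schur's product theorem.

Let $u(x)=\epsilon x^2$ for the moment. For $i\ne j$, put $\theta_{ij}=1-X^{[i]}_{jj}/X'_{jj}\in[0,1]$. By (P2) and (6),
$$\mathbb E\chi_{ij}^2=\mathbb E\,\varphi(\theta_{ij}),\qquad\varphi(\theta)=\mathbb E\frac{\theta g^2}{2S+\theta g^2}, \tag{12}$$
where $g$ is standard Gaussian and $S$ is an independent standard exponential. The function $\varphi$ is concave and strictly increasing, with $\varphi(0)=0$ and $\varphi(1)=1/3$.

On an edge we have $1-\theta_{ij}\le\epsilon/X'_{jj}$. Also $\mathbb E(1/X'_{jj})\le3/2$, by (7). Therefore
$$\mathbb E\chi_{ij}^2\ge\tfrac13-\tfrac\epsilon2\quad\text{on every edge}. \tag{13}$$
If this exceeds $\gamma(G)$, then (11) forces long-range order. This is the origin of the threshold $1/3$. A weighted version of the argument gives the estimate we need.

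**Lemma 3.** *Suppose that $0\le u''\le2\epsilon$ and $\gamma(G)+\epsilon/2\le1/3-\eta$, with $\eta>0$. There is $\alpha=\alpha(\eta)>0$ such that $N^{-1}\sum_iX_{ii}^{1+\alpha}$ is tight, uniformly in $G$ and $u$.*

*Proof.* Put $z_i=|w^i|^2/N\ge1/N$. Using $w^i$ as a trial vector gives $N\lambda_{\min}(K)\le S_i/z_i$. By (P2) and (P3), $\mathbb E(1-e^{-xz_i})\le1-e^{-x}$. Letting $x\to0$, we get $\mathbb Ez_i\le1$.

Fix an edge $il$, and condition on all entries outside its $2\times2$ block. The inverse $H$ of the corresponding block of $X$ then has a log-concave density, proportional to
$$\mathbf 1\{H>0\}\,e^{-\operatorname{Tr}H-u(H_{12}+a)}$$
for some constant $a$. We prove two facts under this conditional law.

*First, $\mathbb E\chi_{il}^2\ge1/3-\epsilon/2$.* Given $|H_{12}|=v$, the variable $y=1/|\chi_{il}|>1$ has density proportional to $y\int e^{-2vy\cosh t}dt$. By Prékopa's theorem, the integral is log-concave in $\log(vy)$. The likelihood ratios are therefore monotone, and $\mathbb E[\chi_{il}^2\mid v]$ increases with $v$.

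The function $e^{\epsilon v^2}(e^{-u(a+v)}+e^{-u(a-v)})$ is even and convex, hence non-decreasing for $v>0$. So $\mathbb E\chi^2_{il}$ is at least its value for the weight $e^{-\epsilon H_{12}^2}$. That case is (13) for the graph with a single edge.

*Second, there is a number $\bar z$ such that $\log(z_i/\bar z)$ and $\log(z_l/\bar z)$ have exponential tails, with constants depending only on $\eta$.* We have $w^i=h_i-(H_{12}/H_{22})h_l$, where $h_i,h_l$ are fixed by the conditioning, and similarly for $w^l$. So $z_i$, $z_l$ and $\chi_{il}^2$ are ratios of quadratic polynomials in $H$.

For a quadratic polynomial $\mathcal P$ and a log-concave law, the Carbery–Wright inequality [16] states that $\mathbb P(|\mathcal P|\le x\|\mathcal P\|_2)\le C\sqrt x$, with $C$ universal. Together with Chebyshev's inequality, it shows that each of $\log z_i$, $\log z_l$ and $\log\chi_{il}^2$ has uniform exponential tails about some center. The center of $\log\chi_{il}^2$ is bounded, by the first fact.

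To compare the other two centers, resample $K_{ll}$ and mark the new quantities with a star. By (P2),
$$X_{ii}w^i-X^*_{ii}w^{i*}=(X_{ll}-X^*_{ll})\frac{X_{il}}{X_{ll}}\,w^l .$$
By (P2) and the bound on $\log\chi_{il}^2$, the three scalar coefficients are bounded above and below in absolute value, with probability close to one. Hence the center of $\log z_l$ exceeds that of $\log z_i$ by at most a constant. The reverse inequality follows by symmetry. This proves the second fact.

Now let $f_i=z_i^{-\alpha}$. For small $\alpha$, the two facts give, on every edge,
$$\mathbb Ef_if_l\chi_{il}^2\ge(\gamma(G)+\eta/2)\,\mathbb Ef_i^2.$$
Apply (11) to $T_{ij}=f_if_j\chi_{ij}^2$. Since $T_{ij}\le\frac12X_{ij}^2(f_i^2/X_{ii}^2+f_j^2/X_{jj}^2)$, we obtain
$$\frac\eta{2N}\sum_i\mathbb Ez_i^{-2\alpha}\le\frac1N\sum_i\mathbb Ez_i^{1-2\alpha}\le1 .$$

If $X_{ii}>y$ and $N\lambda_{\min}(K)>x$, then $S_i<1/y$ and $z_i<1/(xy)$. These last two events are independent. Hence
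$$\frac1N\sum_i\mathbb P\big(X_{ii}>y,\ N\lambda_{\min}(K)>x\big)\le\frac2\eta\,x^{-2\alpha}y^{-1-2\alpha}.$$
Since $\mathbb P(N\lambda_{\min}(K)\le x)\le x$, the lemma follows. ∎

By the Cauchy–Schwarz inequality,
$$A_k(i)^2\le X_{ii}\,A_k^TKA_k\le m_+\lambda_kX_{ii}.$$
The eigenvector statement of Theorem 2 therefore follows from Lemma 3 and (4).

## V. UNIVERSAL EDGE BEHAVIOR

Let $\Xi_r$ be the inverse of an $r\times r$ positive matrix with density proportional to $e^{-\operatorname{Tr}}$. Its law is orthogonally invariant, and its principal submatrices have the same form. Hence the law of $L\Xi_rL^T$ depends only on $\Theta=LL^T$. We call it $\mathrm{IW}(\Theta)$, and we allow $\Theta$ to be singular.

**Proposition.** *Under the assumptions of Theorem 2, every subsequence has a further subsequence along which there are random matrices $0\le Y\le X$, with $\|X-Y\|=o(N)$, having the following property.*

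*Fix $r$, and let $I=(i_1,\dots,i_r)$ be independent uniform vertices. Every limit law of $(Y_{II},(M_{ii})_{i\in I})$ is that of $(\Theta^{1/2}\Xi_r\Theta^{1/2},m)$, where $\Theta\ge0$ is diagonal and $\Xi_r$ is independent of $(\Theta,m)$.*

We first deduce (4), and then prove the Proposition in each of the two cases.

### A. From Sampled Vertices to Eigenvalues

The numbers $1/\lambda_k$ are the largest eigenvalues of $X^{1/2}MX^{1/2}$.

We first remove the off-diagonal part $O$ of $M$. Let $\Pi$ be the coordinate projection onto $\{i:X_{ii}\le L\}$. By (5),
$$\mathbb E\|X^{1/2}\Pi O\Pi X^{1/2}\|^2\le CL^2N.$$
The rest of $X^{1/2}OX^{1/2}$ has norm at most $C\big(\operatorname{Tr}X\cdot\operatorname{Tr}(1-\Pi)X\big)^{1/2}$. Letting $L\to\infty$ and using Lemma 3, we find $\|X^{1/2}OX^{1/2}\|/N\to0$ in probability.

So we may take $M=\operatorname{diag}(m_i)$. We may also replace $X$ by $Y$. We then need the spectrum of $N^{-1}\sum_im_iv_iv_i^T$, where $v_i=Y^{1/2}e_i$.

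Replace this average by the average over $i\in I$. The error tends to zero in probability as $r\to\infty$, uniformly in $N$. Indeed, terms with $|v_i|^2\le L$ contribute mean square Hilbert–Schmidt error $O(L^2/r)$, and Lemma 3 controls the other terms in trace norm.

By the Proposition, as $N\to\infty$ the non-zero sampled spectrum becomes that of
$$\frac1r\sum_{a=1}^rb_ay_ay_a^T,\qquad b_a=m_a\Theta_{aa},\quad y_a=\Xi_r^{1/2}e_a .$$

The averages of $|y_a|^{2+2\alpha}$ are tight in $r$, by Lemma 3 for the complete graph. The averages of $(b_a|y_a|^2)^{1+\alpha}$ are tight by Lemma 3 for $G_N$. So are the averages of $b_a^{1+\alpha}$: given $b$, the indices with $|y_a|^2<1/x$ carry more than half of $\sum b_a^{1+\alpha}$ with probability at most $2e^{-x}$.

Since $\Xi_r$ is exchangeable and independent of $b$, we may permute the $b_a$ at random. The same truncation and variance estimate then replaces each $b_a$ by the mean $r^{-1}\sum b_a$.

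Let $r\to\infty$. Every limit law of $(1/(N\lambda_k))_k$ is that of $(\vartheta/\xi_k)_k$, for some $\vartheta\ge0$ independent of $\xi$. By (P3), both $\xi_1$ and $\lambda_1\operatorname{Tr}M$ are standard exponentials. Thus $\mathbb Ee^{-x\vartheta/\bar m}=e^{-x}$ for all $x>0$, so $\vartheta=\bar m$. This proves (4).

### B. Large Connectivity

In case (b) we take $Y=X$. By (11)–(13), $\theta_{ij}\to1$ in probability for a uniformly chosen pair $i,j$. It therefore suffices to prove $X_{II}\Rightarrow\Xi_r$ along deterministic tuples of distinct vertices on which all $\theta_{i_ai_b}\to1$ in probability.

The matrices $X_{II}$ and their inverses are tight, by (P2) and (7). Let $H$ be a limit in law of $(X_{II})^{-1}$. For an index $a$, let $H'$ be $H$ with $a$ deleted, and let $h$ be the off-diagonal part of column $a$.

Before the limit, $H'$ is the inverse of the block of $X'$ on $I\setminus\{i_a\}$, and $h$ equals $-H'$ times the restriction of $w^{i_a}$ to that set. The corresponding block of $X^{[i_a]}$ tends to zero. By (6), in the limit and given $H'$, we have $h\sim\mathcal N(0,H'/2)$, and $H_{aa}-h^TH'^{-1}h$ is an independent standard exponential.

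Let $H_<$ and $h_<$ be the restrictions to indices smaller than $a$. It follows that, given $H_<$,

- $h_<\sim\mathcal N(0,H_</2)$;
- $H_{aa}-h_<^TH_<^{-1}h_<$ is an independent Gamma variable of shape $1+(r-a)/2$.

These conditional laws determine the law of $H$. They also hold for the complete graph on $r$ vertices. Hence $H^{-1}$ has the law of $\Xi_r$. ∎

### C. Two Lemmas

At fixed degree $X$ has a local part of order one, and the preceding argument fails. The replacement rests on two lemmas. The first shows that an independence property forces a Wishart law on *all* pairs of a connected set, although only the edges are random.

**Lemma 4.** *Let $B$ be a finite connected graph, and let $\mathbb S_B$ be the space of symmetric matrices supported on its diagonal and edges. Let $\mathcal V$ be a continuous function on $\mathbb S_B$, and let $\Sigma$ be a fixed symmetric matrix.*

*Let $x\in\mathbb S_B$ and $\Delta\ge0$ be random matrices such that, given $\Delta$, the density of $x$ is proportional to $e^{-\mathcal V(x)}\mathbf 1\{x>\Sigma+\Delta\}$. Define $\Gamma$ and $D$ by*
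$$\Gamma=(x-\Sigma)^{-1},\qquad(x-\Sigma-\Delta)^{-1}=\Gamma+\Gamma D\Gamma. \tag{14}$$
*If $D$ is independent of $x$, then $D\sim\mathrm{IW}(\Theta_0)$ for a deterministic $\Theta_0\ge0$.*

*Proof.* Let $\Omega=\{x\in\mathbb S_B:x>\Sigma\}$. We claim that if $\Lambda$ is symmetric and $\operatorname{Tr}\Lambda\Gamma(x)$ is constant on a non-empty open subset of $\Omega$, then $\Lambda=0$.

The function is rational, so it is constant on all of $\Omega$. Putting $x=ty$ and letting $t\to\infty$ gives $\operatorname{Tr}\Lambda y^{-1}=0$ for all positive $y\in\mathbb S_B$. Conjugating $y$ by signs gives $\Lambda_{ij}(y^{-1})_{ij}=0$ for $i\ne j$. Take for $y$ the identity minus a small multiple of the adjacency matrix. Since $B$ is connected, all entries of $y^{-1}$ are positive. So $\Lambda$ is diagonal, and diagonal choices of $y$ give $\Lambda=0$.

Consequently, as $x$ ranges over any non-empty open set, the directional derivatives $\dot\Gamma$ span all symmetric matrices.

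The matrices $D$ and $\Delta$ have the same range $E$, so conditioning on $E$ preserves the hypotheses. If $E=0$, the conclusion holds with $\Theta_0=0$. Otherwise, let $H$ and $H_0$ be the inverses of $D$ and $\Delta$ on $E$, and let $\Gamma_E$ be the compression of $\Gamma$ to $E$. The Woodbury identity gives $H=H_0-\Gamma_E(x)$. The constraint on $x$ becomes $x\in\Omega$ and $H>0$.

The joint law of $(x,H_0)$ thus has the form
$$e^{-\mathcal V(x)}\,\mathbf 1\{H_0>\Gamma_E(x)\}\,dx\;\mathfrak m_0(dH_0).$$
Let $\mathfrak m$ be the law of $H$, and write the density of $x$ as $c(x)e^{-\mathcal V(x)}$. Independence says that, for almost every $x\in\Omega$,
$$\mathfrak m_0(\Gamma_E(x)+dH)=c(x)\,\mathfrak m(dH)\quad\text{on }\{H>0\}. \tag{15}$$

Since $\Gamma(x)$ can be arbitrarily small, $\mathfrak m_0$ is locally finite on the open cone. Testing (15) against smooth compactly supported functions shows that $c$ has a smooth version, for which (15) holds everywhere in $\Omega$. Differentiating in $x$ gives
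$$c\,\partial_{\dot\Gamma_E}\mathfrak m=\dot c\,\mathfrak m$$
in the sense of distributions.

Apply the spanning property on $\{c>0\}$. Every directional derivative of $\mathfrak m$ is then a constant multiple of $\mathfrak m$. Hence $\mathfrak m(dH)\propto e^{-\operatorname{Tr}\Theta_0H}dH$, and finiteness of $\mathfrak m$ forces $\Theta_0>0$ on $E$. Extending $\Theta_0$ by zero, we get $D\sim\mathrm{IW}(\Theta_0)$ given $E$.

In all cases $c\propto e^{-\operatorname{Tr}\Theta_0\Gamma}$. The law of $x$ does not depend on $E$, so by the claim neither does $\Theta_0$. ∎

From here on we are in case (a). Let $W$ be a symmetric matrix with independent standard Gaussian entries on the diagonal and the edges. Define a blurred copy of the stiffness,
$$\tilde K=K+\kappa W,\qquad\kappa=(\log N)^{-1/4}.$$
The second lemma says that $\tilde K$ does not predict the relative sign of distant vertices.

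**Lemma 5.** *Let $|F(K)|\le1$. Suppose that $F$ is multiplied by $\varsigma_i\varsigma_j$ when $K$ is conjugated by a sign matrix $\varsigma$, where $i\neq j$. Then $\bar F=\mathbb E[F\mid\tilde K]$ satisfies*
$$\mathbb E\bar F^2\le\frac{C}{\kappa^2\operatorname{dist}(i,j)}.$$

*Proof.* We use the Brascamp–Lieb inequality [17]: if a density is $e^{-a|x|^2/2}$ times a log-concave function, then $\operatorname{Var}f\le a^{-1}\mathbb E|\nabla f|^2$.

Given $\tilde K$, it bounds the covariance of the entries of $K$ by $\kappa^2$. Since $\nabla\bar F=\kappa^{-2}\operatorname{Cov}(F,K\mid\tilde K)$, we get $|\nabla\bar F|\le1/\kappa$.

By $u''\ge2\epsilon_0$ and Prékopa's theorem, the density of $\tilde K$ is $\exp(-c\sum_{\rm edges}\tilde K_e^2)$ times a log-concave function, with $c=\epsilon_0/(1+2\epsilon_0\kappa^2)$.

For $0\le k<\operatorname{dist}(i,j)$, let $E_k$ be the set of edges leaving the ball of radius $k$ about $i$. Flipping the signs on that ball negates exactly the entries on $E_k$. It preserves the law of $\tilde K$ and negates $\bar F$. So $\bar F$ has mean zero given the other entries, and
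$$2c\,\mathbb E\bar F^2\le\mathbb E|\nabla_{E_k}\bar F|^2.$$
The sets $E_k$ are disjoint. Summing over $k$ proves the lemma. ∎

### D. Finite Connectivity

We prove the Proposition in case (a). The idea is that the condensate acting on a small block can be reconstructed from measurements that carry very little information. It must therefore be independent of the entries inside a typical block, and Lemma 4 applies.

**Step 1: Parameters.** By (P2), every $\Phi_i$ has the law of $g/\sqrt S$, which has a finite first moment. Let $\iota(s)$ be the mutual information between $\Phi_i$ and $\sqrt s\,\Phi_i+Z$, with $Z$ an independent standard Gaussian. Then $\iota(s)\to0$ as $s\to0$. Indeed, $\iota(s)$ is at most the entropy of the integer nearest to $\sqrt s\,\Phi_i$, plus half the mean square of the remainder.

For $s>0$, choose a smooth function $f_s$ equal to $1/(x+s)$ for $x\ge0$ and to zero for $x\le-s/2$. The Fourier transform of $f_s'$ is integrable. Let $A$ and $\tilde A$ be corresponding principal submatrices of $K$ and $\tilde K$. Duhamel's formula for $e^{it\tilde A}-e^{itA}$, together with $\mathbb E_W|Wy|^2=(d+1)|y|^2$, gives
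$$\mathbb E_W\big|\big(f_s(\tilde A)-(A+s)^{-1}\big)y\big|^2\le C_s\kappa^2|y|^2 \tag{16}$$
for every $y$ independent of $W$. We take $C_s\ge\|f_s\|_\infty^2$.

Write $X^s=(K+s)^{-1}$. Pass to a subsequence along which the monotone functions
$$\Psi_N(s)=\frac1N\sum_i\mathbb E\arctan X^s_{ii}$$
converge to a limit $\Psi(s)$ for all rational $s>0$. Put $n=\lfloor N\sqrt{\iota(s)}\rfloor$, and let $s=s_N\to0$ so slowly that
$$\Psi_N(s)\to\Psi(0+),\qquad Ns\to\infty,\qquad C_s\kappa^2N/n\to0. \tag{17}$$
Define the condensate $Y=X-X^s$. Then $0\le Y\le X$ and $\|X-Y\|\le1/s=o(N)$.

**Step 2: Blocks.** Fix $r$ and $\ell$. A *block* is the set of vertices visited in $(r-1)\ell$ steps of the stationary lazy walk with kernel $(1+P)/2$. Its *marks* are the positions at times $0,\ell,\dots,(r-1)\ell$.

Take $n$ independent blocks, independent of $K$ and $W$. Let $U$ be their union, let $V^\circ=V\setminus U$, and put
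$$R=(K_{V^\circ V^\circ}+s)^{-1},\qquad J=K_{UV^\circ}RK_{V^\circ U}.$$
Let $B$ be one of the blocks, and let $U'$ be the union of the others. Since $n=o(N)$, with probability tending to one $B$ is *isolated*, meaning at distance at least two from $U'$. We work on that event.

Given $K$, draw $\Phi\sim\mathcal N(0,X)$. Put $h^0=s\Phi+\sqrt s\,Z$, with $Z$ a standard Gaussian vector. Given $K$, $h^0$ and $\Phi_{U'}$, the vector $\Phi_B$ has covariance $\Gamma$ and mean $\Gamma\zeta$, where
$$\Gamma=(x-\Sigma)^{-1},\qquad x=K_{BB},\qquad\Sigma=J_{BB}-s,$$
$$\zeta=h^0_B-K_{BV^\circ}Rh^0_{V^\circ}+J_{BU'}\Phi_{U'}. \tag{18}$$

By the law of total variance, $X_{BB}=\Gamma+\Gamma D\Gamma$, where $D$ is the covariance of $\zeta$ given $K$ and the blocks. Also $X_{BB}=(x-\Sigma-\Delta)^{-1}$ with $\Delta\ge0$, and neither $\Sigma$ nor $\Delta$ depends on $x$. This is the setting of (14), with $\mathcal V(x)=\operatorname{Tr}x+\sum_{\rm edges}u(x_e)$.

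We claim that, in probability,
$$X^s_{BB}-\Gamma\to0,\qquad\|J_{BU'}\|_{\rm HS}\to0. \tag{19}$$

For the first limit, note that $\Gamma$ is the $B$-block of the matrix $X^\mu\le X^s$ obtained by also clamping $U'$. Fix a rational $s_0>0$. Clamping $U'$ lowers $\operatorname{Tr}X^{s_0}$ by at most $|U'|/s_0=o(N)$. Therefore
$$\liminf\frac1N\sum_i\mathbb E\arctan X^\mu_{ii}\ge\Psi(s_0).$$
Let $s_0\to0$ and use (17). It follows that $X^s_{ii}-X^\mu_{ii}\to0$ at a uniform vertex independent of $(K,U')$. Each position of the walk defining $B$ is such a vertex. Since $X^s-X^\mu\ge0$, the first limit follows.

For the second limit, let $K_0$ be the diagonal part of $K$. Since $K_{ij}^2\le K_{ii}K_{jj}$, we have $K\le(d+1)K_0$. The law of total variance, now for the covariance $X^s$, gives
$$X^s_{BB}-\Gamma=\Gamma J_{BU'}X^s_{U'U'}J_{U'B}\Gamma,\qquad X^s\ge((d+1)K_0+s)^{-1}.$$
The matrices $\Gamma^{-1}\le x+s$ are tight. So for each fixed $L$, the columns $j$ of $J_{BU'}$ with $K_{jj}\le L$ have total square norm tending to zero.

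For the other columns we use $0\le J\le K_{UU}$, which gives $JK_0^{-1}J\le(d+1)J$. Hence
$$\sum_{i,j\in U}\frac{J_{ij}^2}{K_{ii}}\mathbf 1\{K_{jj}>L\}\le(d+1)\sum_{j\in U}K_{jj}\mathbf 1\{K_{jj}>L\}.$$
By (P4), the mean of the right side is at most $n$ times a quantity that vanishes as $L\to\infty$. The blocks are exchangeable, so the share of $B$ is negligible. This proves (19).

**Step 3: Reconstruction.** Let $\mathcal F_0$ be generated by the marked blocks and by those entries of $\tilde K$ whose two indices do not lie in a common block. For fixed $t>0$, take the further measurement $h=\Phi_U+Z'/\sqrt t$, with $Z'$ standard Gaussian.

By (19), replacing $\Phi_{U'}$ by $h_{U'}$ changes (18) by a quantity tending to zero. The resulting expression is
$$h^0_B-K_{BV^\circ}Ry-J_{BB}h_B,\qquad y=h^0_{V^\circ}-K_{V^\circ U}h. \tag{20}$$
By Lemma 3, (P4) and Hölder's inequality, $|y|^2/N$ and $|h|^2/N$ are tight.

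Now replace $K$ by $\tilde K$, and $R$ by $f_s(\tilde K_{V^\circ V^\circ})$, in (20) and in $J_{BB}$. By (16) and (17), the squared error in the vector $Ry$ is $o(n)$ in probability. So is the squared Hilbert–Schmidt error in $R$.

Each vertex is adjacent to at most $d$ isolated blocks. By exchangeability, the errors at the neighbors of $B$ tend to zero. The remaining factors in (20) involve boundedly many tight variables. Thus $\Sigma$ is approximated in probability by an $\mathcal F_0$-measurable matrix, and $\zeta$ by a function of $\mathcal F_0$, $h^0$ and $h$.

This remains true if $t=t_N\to0$ slowly enough. Repeat the measurement for $q_N$ thermal samples, independent given $K$, and call the collected data $\mathcal H$. Let $q_N\to\infty$ slowly. The sample covariance of the reconstructed vectors $\zeta$ then approximates $D$, and
$$q_N\big(\sqrt{\iota(s)}+\iota(t)\big)\to0.$$

**Step 4: Independence.** Let $\tilde x_a$ be the restriction of $\tilde K$ to the $a$-th block. Let $\mathcal F_a$ be generated by $\mathcal F_0$ and $\tilde x_1,\dots,\tilde x_a$. The measurement noises are independent, so the chain rule and data processing bound the mutual informations by
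$$\sum_{a=1}^n\mathrm I(\mathcal H;\tilde x_a\mid\mathcal F_{a-1})\le q_N\big(N\iota(s)+nr\ell\,\iota(t)\big)=o(n).$$
Choose a deterministic index $a$ whose term tends to zero, and let $B$ be that block. By Pinsker's inequality, $\tilde x_a$ and $\mathcal H$ are asymptotically independent given $\mathcal F_{a-1}$. Moreover $\tilde x_a-x\to0$, and Step 3 approximates $D$ by a function of $\mathcal F_{a-1}$ and $\mathcal H$.

Label $B$ in order of first visit. There are finitely many possibilities for the labeled graph and its marks. Let $\pi_N$ be the conditional law of $(x,\Sigma,\Delta)$ given $\mathcal F_{a-1}$. These random measures are tight, because $-s\le\Sigma\le\Sigma+\Delta\le x$.

Pass to a joint limit of $\pi_N$, the triple, the labeled graph and the masses at the marks. Almost surely, the limit $\pi$ has three properties.

- The matrix $\Sigma$ is constant under $\pi$, by Step 3.
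- Given $\Delta$, the density of $x$ is the one in Lemma 4. This holds exactly before the limit, since $\mathcal F_{a-1}$ involves no entry inside an isolated $B$. The conditional law depends continuously on $\Sigma+\Delta$.
- The matrix $D$ is independent of $x$. Here we use that $D$ is an almost surely continuous function of the triple.

Lemma 4 now applies, and by (19), $Y_{BB}-\Gamma D\Gamma\to0$. Let $I_\ell$ be the tuple of marks. We conclude that the limit of $Y_{I_\ell I_\ell}$ has law $\mathrm{IW}(\Theta^{(\ell)})$, conditionally on $\pi$, $x$, the labeled graph and the masses. Here $\Theta^{(\ell)}$ is the restriction of $\Gamma\Theta_0\Gamma$ to the marks.

**Step 5: The scale matrix becomes diagonal.** Put
$$\rho_{ij}=\frac{Y_{ij}}{\sqrt{(1+Y_{ii})(1+Y_{jj})}},\qquad\bar\rho=\mathbb E[\rho\mid\tilde K].$$
Both matrices are positive semidefinite, with diagonal at most one. All but $o(N^2)$ pairs of vertices are at distance at least $\frac12\log_dN$. So Lemma 5 gives $N^{-2}\sum_{ij}\mathbb E\bar\rho_{ij}^2\to0$.

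The non-trivial eigenvalues of the lazy walk lie in $[0,2/3]$. Arguing as in (11), we get $\limsup\mathbb E\bar\rho_{ij}^2\le(2/3)^\ell$ when $i,j$ are two different terms of $I_\ell$.

The measure $\pi_N$, the matrix $\tilde x_a$ and the labeled graph are functions of $\tilde K$ and the blocks. Testing against their bounded continuous functions, we find in the limit
$$\mathbb E\,\psi_{jk}(\Theta^{(\ell)})^2\le(2/3)^\ell,\qquad j\ne k. \tag{21}$$
Here $\psi_{jk}(\Theta)$ is the mean of $\rho_{jk}$ under $\mathrm{IW}(\Theta)$.

The function $\psi_{jk}$ is continuous and has the sign of $\Theta_{jk}$. To check this, restrict to the indices $j,k$. If that block of $\Theta$ is singular, the random matrix is a positive multiple of it. Otherwise its inverse $H$ has density proportional to $e^{-\operatorname{Tr}\Theta H}$, and one pairs $H_{12}$ with $-H_{12}$.

Since $Y_{ii}\le X_{ii}$, the matrices $\Theta^{(\ell)}$ are tight. By (21), all their limits as $\ell\to\infty$ are diagonal.

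**Step 6: From marks to independent vertices.** Consider a monomial in the entries of $\rho_{I_\ell I_\ell}$ and in the numbers $M_{ii}/m_+$ at the marks. Fix $K$, and split the marks between two consecutive ones.

The entries of $\rho$ are inner products of vectors of norm at most one. Taking tensor products, we write the monomial as the inner product of two vectors of norm at most one, one depending on each group of marks. By the spectral bound, replacing the $\ell$-step transition between the groups by a uniform jump changes its mean by at most $(2/3)^\ell$.

After $r-1$ such replacements the marks are independent uniform vertices. These moments determine the joint law of $Y_{II}$ and the masses. Letting $N\to\infty$ and then $\ell\to\infty$, Steps 4 and 5 give the Proposition. This completes the proof of Theorem 2. ∎

*Summary.* In the ensemble (2), stability alone accounts for the plateau found in [1]. Under the assumptions of Theorem 1, it occurs on every graph with minimal degree proportional to $N$. For robustly connected graphs, its height in the units of [1] depends only on the edge density and the mean mass. The statistics of the lowest modes are more robust than the plateau: they survive unchanged on expanders of fixed degree under condition (a) of Theorem 2.

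Some cases remain open. At fixed degree the proof needs $u''$ bounded below, so it does not cover $u=0$. We do not know whether the constant $1/3$ can be improved. Theorem 2 says nothing about lattices of fixed range. Finally, the pendula of [1] are not of the form (2), and we make no claim about them.

## References

1. J. Feinberg and R. Riser, *Dynamics of disordered mechanical systems with large connectivity, free probability theory, and quasi-Hermitian random matrices*, arXiv:2106.01117.
2. J. Feinberg and R. Riser, arXiv:2012.05964.
3. J. A. Ramírez and B. Rider, *Diffusion at the random matrix hard edge*, Commun. Math. Phys. **288**, 887 (2009).
4. A. Roverato, Scand. J. Statist. **29**, 391 (2002).
5. C. Uhler, A. Lenkoski and D. Richards, Ann. Statist. **46**, 90 (2018).
6. H. Nakashima and P. Graczyk, arXiv:2008.10446.
7. D. S. Dean and S. N. Majumdar, Phys. Rev. Lett. **97**, 160201 (2006).
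8. T. Tao and V. Vu, Geom. Funct. Anal. **20**, 260 (2010).
9. Z. Che and P. Lopatto, Electron. J. Probab. **24**, no. 9 (2019).
10. J. Huang, T. McKenzie and H.-T. Yau, arXiv:2412.20263.
11. C. Sabot and X. Zeng, J. Amer. Math. Soc. **32**, 311 (2019).
12. G. Letac and J. Wesołowski, Ann. Probab. **28**, 1371 (2000).
13. A. Montanari, Eur. Trans. Telecommun. **19**, 385 (2008); A. El Alaoui and A. Montanari, IEEE Trans. Inform. Theory **68**, 7423 (2022).
14. S. Chatterjee, arXiv:2301.04112.
15. V. Koltchinskii and E. Giné, Bernoulli **6**, 113 (2000).
16. A. Carbery and J. Wright, Math. Res. Lett. **8**, 233 (2001).
17. H. J. Brascamp and E. H. Lieb, J. Funct. Anal. **22**, 366 (1976). This paper also contains Prékopa's theorem, that marginals of log-concave functions are log-concave.
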